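# A Sharp One-Third Overlap Threshold for ℓ₁-based Volume Minimization in Dictionary Learning with Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Huang showed that minimizing the volume of a square, nonsingular dictionary under ℓ₁ constraints identifies it from noiseless data when the coefficient matrix is "sufficiently scattered". We ask when sparsity forces this condition. We let the supports and magnitudes of the coefficients be arbitrary, and take only their signs to be independent and uniformly random.

The answer is governed by the *overlap* $\rho$: the largest fraction of one atom's ℓ₁ mass that falls on the samples using another given atom. Suppose each of $n$ samples uses at most $s$ atoms, and each atom is effectively used at least $m\ge Cs$ times, where $C$ is an absolute constant. We prove that volume minimization is globally exact with high probability if $\rho\le 1/3-O(\sqrt{\log n/m})$. We also prove that no estimator succeeds on all instances with $\rho\le 1/3+O(\sqrt{\log n/m})$. The result covers sparsity proportional to the number $k$ of atoms, where $O(k)$ samples suffice for balanced patterns with comparable magnitudes.

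For Gaussian values with arbitrary variances, the admissible overlap rises to $1-O(\sqrt{(s+\log n)/m})$. In the large-sample limit, we characterize the symmetric, integrable, nonvanishing value distributions for which local identifiability always implies global identifiability.

## 1 Introduction

Complete dictionary learning seeks to factor a data matrix as $X=A^\natural S^\natural$, where the dictionary $A^\natural\in\mathbb R^{k\times k}$ is nonsingular and the coefficient matrix $S^\natural\in\mathbb R^{k\times n}$ is sparse. Hu and Huang [2023] proposed the formulation

$$
\underset{A,S}{\text{minimize}}\ \ |\det A|\qquad\text{subject to}\quad X=AS,\quad \|S_{j,:}\|_1\le1,\ \ j=1,\dots,k. \tag{1}
$$

They proved that its global minimizers are correct under a geometric condition on $S^\natural$, with no incoherence assumption on $A^\natural$. The criterion has since been applied to blind system identification [Poe et al., 2026].

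The geometric condition is hard to check, and Hu and Huang study it only for i.i.d. Bernoulli–Gaussian coefficients. That model supplies sparsity, independence and Gaussian values all at once, so it does not reveal which of them makes (1) work. In real data, atoms occur in groups and their magnitudes are dependent. This paper determines how much pairwise co-occurrence the criterion tolerates when only the signs are random.

### 1.1 Model identifiability

**Definition 1.1.** Problem (1) *identifies* the dictionary if its solutions are exactly the normalized ground truth, up to permutation and signs. An estimator *recovers* the dictionary if it returns $A^\natural$ up to column permutation and scaling.

Uniqueness under hard sparsity constraints is known under spanning conditions on the samples [Aharon et al., 2006, Cohen and Gillis, 2019]. These results do not address an ℓ₁ criterion. For ℓ₁ criteria, Gribonval and Schnass [2010], Wu and Yu [2017] and Wang et al. [2020] study local minima. The global recovery results of Spielman et al. [2012] and Sun et al. [2017] assume i.i.d. entries.

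The closest work on dependent coefficients uses other estimators.

- Awasthi and Vijayaraghavan [2018] allow arbitrary supports and overcomplete dictionaries. They obtain approximate identifiability from polynomially many samples, assuming a restricted isometry property, random values and a condition on triples of atoms.
- Barak et al. [2015] and Schramm and Steurer [2017] give efficient approximate recovery under bounds on cross moments.
- Dependent variances and reflection symmetry have been studied in source separation [Hyvärinen and Hurri, 2004, Kawanabe and Müller, 2005, Mesters and Zwiernik, 2024].

We know of no earlier sharp overlap threshold for exact, global ℓ₁ identifiability with arbitrary supports and magnitudes.

### 1.2 This paper

Let $\rho$, $s$ and $m$ be the overlap, sparsity and effective usage defined in §2. Our results concern the noiseless, complete model.

1. **Identifiability below one third** (Theorem 3.3). With random signs, (1) identifies every nonsingular dictionary with probability at least $1-\eta$, provided $m\ge Cs$ and $\rho\le\frac13-C\sqrt{\log(n/\eta)/m}$.

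2. **Impossibility above one third** (Theorem 4.1). At $\rho=1/3$ there are magnitudes for which (1) fails for every choice of signs. If overlap up to $\frac13+10\sqrt{\log n/m}$ is allowed, every estimator fails on some instance. Thus (1) attains the best worst-case threshold of any method.

3. **The role of the values** (Theorems 3.4 and 3.5). If the values are subgaussian and satisfy a Khinchin-type inequality, as Gaussians do, the threshold moves from $1/3$ to $1$. For i.i.d. integrable samples with symmetric nonvanishing values and $n\to\infty$, this inequality is necessary and sufficient for local identifiability to imply global identifiability under every law of supports and scales.

These are identifiability results. We do not claim an efficient algorithm for (1), and our absolute constants are large and not optimized.

## 2 Problem Formulation

Throughout, $k\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the entrywise product. We write $S$ for $S^\natural$ and $S_i$ for its $i$th column.

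**Assumption 2.1 (Semi-random model).** Let $M\in\mathbb R^{k\times n}$ be any fixed nonnegative matrix without a zero row. The coefficients are $S_{ji}=M_{ji}\xi_{ji}$, where the $\xi_{ji}$ are independent copies of a symmetric variable $\xi$ with $\mathrm E|\xi|=1$. In the *random sign model*, $\xi$ is uniform on $\{\pm1\}$.

Random signs are a standard assumption in sparse recovery with a known dictionary [Candès and Plan, 2009]. By conditioning on $M=|S|$, the random sign model covers every random matrix whose law is invariant under changing the sign of any one entry.

Row scaling can be absorbed into the dictionary, so we normalize $\sum_iM_{ji}=1$ for all $j$. Let $T_i$ be the support of the column $M_i$, and define

$$
\rho_{lj}=\sum_{i:\,j\in T_i}M_{li},\qquad \rho=\max_{l\ne j}\rho_{lj},\qquad s=\max_i|T_i|,\qquad m=\min_j\frac1{\|M_{j,:}\|^2}.
$$

If each row has equal nonzero entries, then $m$ is the least number of times an atom is used. In that case $\rho_{lj}$ is the fraction of the uses of atom $l$ in which atom $j$ also appears. In general each row has at least $m$ nonzeros, by Cauchy–Schwarz, so

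$$
1\le m\le n,\qquad km\le ns. \tag{2}
$$

Set

$$
f(w)=\|w^\top S\|_1,\qquad F(w)=\mathrm E f(w),\qquad r_j=f(e_j).
$$

Call $w$ *off-axis* if it has at least two nonzero entries.

**Definition 2.2 (Sufficiently scattered).** The matrix $S$ is sufficiently scattered if every $r_j>0$ and $f(w)>\|w\circ r\|$ for every off-axis $w$.

This is the polar form of Assumption 3.1 of Hu and Huang [2023]. We recall their identifiability theorem and its short proof.

**Lemma 2.3 (Hu and Huang).** *If $A^\natural$ is nonsingular and $S$ is sufficiently scattered, then (1) identifies the dictionary.*

*Proof.* Let $(\tilde A,\tilde S)$ be the ground truth rescaled so that the rows of $\tilde S$ have unit ℓ₁ norm. Since $f(w)>0$ for $w\neq0$, the matrix $X$ has rank $k$. Every feasible pair therefore has the form $(\tilde AW^{-1},W\tilde S)$. Each row of $W$ satisfies $\|w\|\le\|w^\top\tilde S\|_1\le1$, so Hadamard's inequality gives $|\det W|\le1$. Equality forces every row to be a signed coordinate vector. □

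## 3 Global identifiability

We first bound the deterministic function $F$, and then transfer the bounds to $f$. Both steps use the norm

$$
N(v)=\max\{v^\top z:\ \|z_{T_i}\|\le1\text{ for all }i\}.
$$

This is the overlapping group norm of Jacob et al. [2009], with the sample supports as groups. It depends only on the $|v_l|$ and is nondecreasing in each of them. It also satisfies $\|v\|\le N(v)\le\|v\|_1$.

### 3.1 Deterministic characterization

**Theorem 3.1.** *There are an absolute integer $q$ and an absolute constant $c_0>0$ with the following property. Consider the random sign model, let $\|w\|=1$, and put $u_l=w_l^2$.*

*(a) For every $M$,*

$$
F(w)\ \ge\ 1+\frac12\sum_{l\ne j}u_lu_j\,(1-3\rho_{lj}). \tag{3}
$$

*(b) Suppose $\rho\le1/3$ and $\max_lu_l\le1/2$. Let $v$ be the restriction of $w$ to the coordinates with $u_l\le1/q$. Then*

$$
F(w)\ \ge\ 1+\frac{1-3\rho}4+c_0N(v). \tag{4}
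$$

*(c) Suppose $\rho\le1/3$, $w$ is off-axis and $F(w)=1$. Then $w$ has exactly four nonzero entries, each equal to $\pm1/2$. Every sample uses either none or exactly two of these four atoms, and in the latter case with equal normalized magnitudes.*

The proof is in Appendix A, and we sketch it here. The fourth moment method [Berger, 1997] would use $|x|\ge(3x^2-x^4)/2$ with $x=w^\top S_i$, suitably scaled. That approach does not work for arbitrary magnitudes, because $\rho$ does not control their fourth moments.

Instead we use $|x|\ge x\,\psi(z)$. Here $\psi$ is a clipped cubic, and $z=w^\top\operatorname{sign}(S_i)$ ignores the magnitudes. The resulting bound is linear in $M$, so summing over samples produces exactly the overlaps. The slack in this inequality gives the last term of (4), which does not vanish as $\rho\to1/3$.

For other value distributions, the relevant property is

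$$
\mathrm E\Big|\sum_la_l\xi_l\Big|\ \ge\ \|a\|\quad\text{for every finite real sequence }a, \tag{K}
$$

where the $\xi_l$ are independent copies of $\xi$. Gaussians satisfy (K) with equality. By Jensen's inequality it also holds for Gaussian scale mixtures, such as the Laplace law; see also Eskenazis et al. [2018]. Havrilla and Tkocz [2020] prove it for symmetric laws with mass at least $1/2$ at zero. Random signs violate it.

**Theorem 3.2.** *Suppose $\xi$ satisfies (K). Let $\|w\|=1$, and let $v$ be obtained from $w$ by setting one entry of largest absolute value to zero. Then*

$$
F(w)\ \ge\ 1+\frac{1-\rho}4\,N(v). \tag{5}
$$

This is also proved in Appendix A.

### 3.2 Probabilistic characterization

The following is our main result.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Consider the random sign model with any $M$, and let $\eta\in(0,1)$. If*

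$$
m\ge Cs\qquad\text{and}\qquad\rho\le\frac13-C\sqrt{\frac{\log(n/\eta)}m}, \tag{6}
$$

*then $S$ is sufficiently scattered with probability at least $1-\eta$. On this event, (1) identifies every nonsingular dictionary.*

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Under Assumption 2.1, suppose $\xi$ satisfies (K) and $\mathrm Ee^{\lambda\xi}\le e^{\kappa^2\lambda^2/2}$ for all real $\lambda$. Let $\eta\in(0,1)$. If*

$$
\rho\le1-C\kappa\sqrt{\frac{s+\log(n/\eta)}m}, \tag{7}
$$

*then the conclusion of Theorem 3.3 holds. Gaussian values qualify with $\kappa^2=\pi/2$.*

The proofs are in Appendix B. We make three observations.

1. **Linear sample size.** Suppose the nonzero magnitudes are comparable and every atom is used on the order of $ns/k$ times. Then $m\asymp ns/k$, so the condition $m\ge Cs$ asks only for $n\gtrsim k$. If also $s\asymp k$, the allowed overlap is $1/3-O(\sqrt{\log k/k})$ with $n=O(k)$ samples, for fixed $\eta$.

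2. **Only pairs matter.** The hypotheses can be computed from $M$ in $O(k^2n)$ operations. Beyond the bound on $s$, they place no restriction on how three or more atoms occur together.

3. **Comparison with the Bernoulli–Gaussian bound.** Theorem 3.4 and Corollary 3.5 of Hu and Huang [2023] state a failure probability of at most $4\exp(k\log k-np(1-p))$ at density $p$. For $p$ near $1$ this would be stronger than (7), but it cannot hold in that range, as Remark B.3 shows. We do not use it.

### 3.3 Local versus global identifiability

Now let the columns of $S$ be i.i.d. copies of $\sigma\circ(\xi_1,\dots,\xi_k)$. The scale vector $\sigma\ge0$ is independent of the $\xi_l$ and has any joint law with $0<\mathrm E\sigma_j<\infty$. Call $\sigma$ *non-nested* if

$$
\Pr[\sigma_j=0<\sigma_l]>0\qquad\text{for all }j\ne l.
$$

Support conditions of this kind are used for identifiability by counting nonzeros [Lachapelle et al., 2023].

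**Theorem 3.5.** *Let $\xi$ be symmetric with $\mathrm E|\xi|=1$ and $\Pr[\xi=0]=0$. Let $A^\natural$ be nonsingular, and let $n\to\infty$ with the law of the columns fixed.*

*(a) If $\sigma$ is non-nested, then almost surely the normalized ground truth is a strict local minimizer of (1) for all large $n$. Otherwise, the probability that it is a local minimizer tends to zero.*

*(b) Suppose $\xi$ satisfies (K). Then for every $k$ and every non-nested $\sigma$, almost surely (1) identifies the dictionary for all large $n$.*

*(c) Suppose $\xi$ violates (K). Then there are $k$ and a non-nested $\sigma$ for which, almost surely, the normalized ground truth fails to be a global minimizer for all large $n$.*

The proof is in Appendix C.

## 4 Optimality of the threshold

Theorem 3.1(c) points to a specific obstruction on four atoms. Let

$$
Q=\frac12\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},\qquad \mathcal R=\{\pm e_a\pm e_b:\ 1\le a<b\le4\}.
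$$

The matrix $Q$ is orthogonal, and any two of its columns agree in exactly two positions. Hence $Q$ permutes the 24 vectors of $\mathcal R$. This symmetry of the root system $D_4$ is classical. An ambiguity of the same kind appears in the non-identifiability example of Awasthi and Vijayaraghavan [2018]. Theorem 3.3 shows that it is the extremal obstruction.

**Theorem 4.1.** *Consider the random sign model with $k$ a multiple of four.*

*(a) For every integer $t\ge1$ there is an $M$ with $s=2$, $m=3t$ and $\rho=1/3$ for which (1) fails to identify the dictionary for every choice of signs.*

*(b) Let $n\ge\max(k,1000)$. For every estimator that is given only $X$, there are an orthogonal $A^\natural$ and an $M$ with*

$$
s\le\frac k2,\qquad m\ge\frac n8,\qquad\rho\le\frac13+10\sqrt{\frac{\log n}m},
$$

*for which it recovers the dictionary with probability at most $\frac43\,2^{-k/4}$.*

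*Proof.* Split the atoms into blocks of four. We describe the magnitudes before row normalization.

(a) For each of the six pairs in each block, take $t$ columns with magnitude one on that pair and zero elsewhere. The parameters are as stated, and each row has ℓ₁ norm $3t$.

Multiply the first block of rows by $Q$, and the corresponding atoms by $Q^{-1}$. Every affected column still has two entries $\pm1$, so the four new row norms sum to $12t$. Their product is thus at most $(3t)^4$. After normalization, the objective of a factorization is $|\det A|\prod_j\|S_{j,:}\|_1$. The new, inequivalent factorization is therefore at least as good as the ground truth.

(b) Generate each block of each column of $S$ independently. It is zero with probability $1/2$, and uniform on $\mathcal R$ otherwise. Given $M=|S|$, the signs are independent and uniform.

Independently choose $A^\natural$ to be block diagonal, with each block equal to $I$ or $Q$ with equal probability. These $2^{k/4}$ dictionaries are pairwise inequivalent, and they all give the same law of $X$. Any estimator therefore succeeds with probability at most $2^{-k/4}$.

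A column uses a given atom with probability $1/4$. It uses a given pair with probability $1/12$ within a block and $1/16$ across blocks. Put $d=\sqrt{2n\log n}\le n/8$. By Hoeffding's inequality, all atom and pair counts are within $d$ of their means with probability at least $1-2k^2n^{-4}\ge3/4$. On that event, $n/8\le m\le3n/8$ and

$$
\rho\le\frac{n/12+d}{n/4-d}\le\frac13+\frac{32d}{3n}\le\frac13+10\sqrt{\frac{\log n}m}.
$$

Conditional on this event, the success probability is at most $\frac43\,2^{-k/4}$. Some fixed pair $(A^\natural,M)$ in the event does no better than this average. □

The other hypotheses of Theorem 3.3 cannot be dropped either.

**The condition $m\gtrsim s$.** Take Bernoulli supports of density $1/4$, equal magnitudes and $n=k-1$. As $k\to\infty$, we have $m/s\to1$ and $\rho\to1/4$ in probability. However, $X$ has rank less than $k$.

**Randomness of the signs.** Let $S$ consist of $t$ copies of every $e_j$ and every $e_j-e_l$ with $j<l$. Then $s=2$, $m=kt$ and $\rho=1/k$. Replacing the first row by the sum of all rows is a transformation of determinant one, and it preserves every row's ℓ₁ norm. So (1) does not identify the dictionary, although the overlap is arbitrarily small.

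## 5 Conclusion

Volume minimization does not need independent supports or independent magnitudes. With random signs and sufficiently many uses of each atom, pairwise overlap below one third guarantees global identifiability, and no estimator has a larger worst-case threshold. With Gaussian values, the only obstruction in the large-sample limit is the nesting of one atom's support inside another's. Whether (1) can be solved efficiently under the hypotheses of Theorem 3.3 is not addressed here.

## A Proofs of Theorems 3.1 and 3.2

We write $\varepsilon_l$ for independent uniform signs. We use the inequality of Szarek [1976],

$$
\mathrm E\Big|\sum_la_l\varepsilon_l\Big|\ge\frac{\|a\|}{\sqrt2}.
$$

**Lemma A.1.** *Let $I\subseteq[n]$, and suppose $\sum_{i\in I}M_{li}\ge\delta$ whenever $v_l\ne0$. Then $\sum_{i\in I}\|v\circ M_i\|\ge\delta N(v)$.*

*Proof.* If $\|z_{T_i}\|\le1$ for all $i$, then Cauchy–Schwarz gives

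$$
\delta\sum_l|v_lz_l|\le\sum_{i\in I}\sum_{l\in T_i}|v_l|M_{li}|z_l|\le\sum_{i\in I}\|v\circ M_i\|.\qquad\square
$$

The next lemma supplies the last term of (4). Let $\chi(z)=(1-|z|)_+^2$, which is a 2-Lipschitz function.

**Lemma A.2.** *There are an absolute integer $q$ and an absolute constant $c_0>0$ with the following property. Let $z=\sum_lw_l\varepsilon_l$, where $\|w\|\le1$ and $\max_lw_l^2\le1/2$. Let $x=\sum_la_l\varepsilon_l$ with arbitrary real $a_l$, and put $U=\{l:w_l^2\le1/q\}$. Then*

$$
\mathrm E[\chi(z)|x|]\ge c_0\|a_U\|.
$$

*Proof.* We first show that every such $z$ satisfies $\mathrm E\chi(z)\ge c_1:=200^{-2}$. Put $t=\|w\|^2$. If $t\le3/4$, then $\mathrm E(1-z^2)_+\ge1/4$. Otherwise, the centered variable $Y=z^2-t$ satisfies

$$
\mathrm EY^2=2\Big(t^2-\sum_lw_l^4\Big)\ge t(2t-1)\ge\frac38,\qquad \mathrm EY^4\le\mathrm Ez^8+1\le106.
$$

The last bound holds because even moments of a sum of signs are at most those of a Gaussian with the same variance. By Hölder's inequality,

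$$
\mathrm E(1-z^2)_+\ge\frac12\mathrm E|Y|\ge\frac{(\mathrm EY^2)^{3/2}}{2(\mathrm EY^4)^{1/2}}\ge\frac1{100}.
$$

Since $(1-|z|)_+\ge(1-z^2)_+/2$, Jensen's inequality gives $\mathrm E\chi(z)\ge c_1$ in both cases.

Fix an integer $q\ge200/c_1^2$. Partition $U$ greedily, closing a group as soon as its sum of $w_l^2$ reaches $1/q$. There are at most $q+1$ groups, and each has $\sum w_l^2\le2/q$. One group $G$ satisfies $\|a_G\|\ge\|a_U\|/\sqrt{q+1}$.

Write $z=z_0+z_1$ and $x=x_0+x_1$, where $z_1$ and $x_1$ collect the terms in $G$. Reversing all signs in $G$ preserves the joint law. Also $|x_0+x_1|+|x_0-x_1|\ge2|x_1|$. Hence

$$
\begin{aligned}
\mathrm E[\chi(z)|x|]&\ge\mathrm E\big[\min\{\chi(z_0+z_1),\chi(z_0-z_1)\}\,|x_1|\big]\\
&\ge\mathrm E\chi(z_0)\,\mathrm E|x_1|-2\,\mathrm E|z_1x_1|\\
&\ge\Big(\frac{c_1}{\sqrt2}-2\sqrt{\frac2q}\Big)\|a_G\|\ \ge\ \frac{c_1}2\|a_G\|.
\end{aligned}
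$$

The second line uses the Lipschitz bound and the independence of $z_0$ and $x_1$. The third uses the first part of the proof for $z_0$, Szarek's inequality and Cauchy–Schwarz. Take $c_0=c_1/(2\sqrt{q+1})$. □

*Proof of Theorem 3.1.* By symmetry we may assume $w\ge0$. Define

$$
\psi(z)=\begin{cases}(3z-z^3)/2,&|z|\le2,\\-\operatorname{sign}(z),&|z|>2.\end{cases}
$$

This function has three properties:

- $|\psi|\le1$.
- The difference $g(z)=\psi(z)-(3z-z^3)/2$ is nondecreasing on $\mathbb R$.
- $1-|\psi|\ge\chi$, because $1-\psi(z)=(1-z)^2(2+z)/2$ on $[0,1]$.

Fix a column $i$, and put

$$
x_i=\sum_{l\in T_i}w_lM_{li}\varepsilon_l,\qquad z_i=\sum_{l\in T_i}w_l\varepsilon_l.
$$

For $l\in T_i$, monotonicity of $g$ and $w_l\ge0$ give $\mathrm E[\varepsilon_lg(z_i)]\ge0$. Direct expansion gives

$$
\mathrm E[\varepsilon_lz_i]=w_l,\qquad \mathrm E[\varepsilon_lz_i^3]=w_l\Big(u_l+3\sum_{j\in T_i\setminus\{l\}}u_j\Big).
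$$

Therefore

$$
\mathrm E[x_i\psi(z_i)]\ge\frac12\sum_lu_lM_{li}\Big(3-u_l-3\sum_{j\in T_i\setminus\{l\}}u_j\Big).
$$

Sum over $i$, using $\sum_iM_{li}=1$ and $3-u_l=2+\sum_{j\ne l}u_j$. This yields

$$
F(w)\ \ge\ 1+\frac12\sum_{l\ne j}u_lu_j(1-3\rho_{lj})+\sum_i\mathrm E\big[|x_i|-x_i\psi(z_i)\big]. \tag{8}
$$

(a) The last sum in (8) is nonnegative because $|\psi|\le1$.

(b) We have $\sum_{l\ne j}u_lu_j=1-\sum_lu_l^2\ge1/2$, so the middle term of (8) is at least $(1-3\rho)/4$. By Lemmas A.2 and A.1, the last sum is at least

$$
\sum_i\mathrm E[\chi(z_i)|x_i|]\ \ge\ c_0\sum_i\|v\circ M_i\|\ \ge\ c_0N(v).
$$

(c) Let $J$ be the support of $w$. If $F(w)=1$, then (8) forces $\rho_{lj}=1/3$ for all distinct $l,j\in J$. It also forces $|x_i|=x_i\psi(z_i)$ for every column and every choice of signs.

Consider a column with $T=T_i\cap J\ne\emptyset$. Taking all signs positive gives $\psi(z_i)=1$ with $z_i>0$, so $\sum_{l\in T}w_l=1$. Reversing one sign $l\in T$ gives $z_i=1-2w_l\in(-1,1)$. There $|\psi|<1$, so $x_i=0$. Thus each term $w_lM_{li}$ with $l\in T$ equals half the sum of these terms. It follows that $|T|=2$ and the two terms are equal.

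Every pair in $J$ occurs in some column, since its overlap is positive. Hence $w_l+w_j=1$ for all distinct $l,j\in J$. If $|J|=2$, this contradicts $\|w\|=1$. So $|J|\ge3$, all nonzero entries equal $1/2$, and $|J|=4$. □

*Proof of Theorem 3.2.* Put $u_l=w_l^2$ and $t_i=\sum_{l\in T_i}u_l$. By (K) and Cauchy–Schwarz, respectively,

$$
F(w)\ge\sum_i\|w\circ M_i\|,\qquad 1=\sum_i\sum_lu_lM_{li}\le\sum_i\sqrt{t_i}\,\|w\circ M_i\|.
$$

Subtract these, and use $1-\sqrt{t_i}\ge(1-t_i)/2$, to obtain

$$
F(w)-1\ \ge\ \frac12\sum_lu_l\sum_{i:\,l\notin T_i}\|w\circ M_i\|. \tag{9}
$$

Let $w^{(l)}$ be $w$ with its $l$th entry set to zero. By Lemma A.1, the inner sum is at least $(1-\rho)N(w^{(l)})$. By convexity,

$$
\sum_lu_lN(w^{(l)})\ge N\big(w\circ(\mathbf 1-u)\big)\ge\tfrac12N(v).
$$

The last step holds because $u_l\le1/2$ for every coordinate other than the chosen largest one. □

## B Proofs of Theorems 3.3 and 3.4

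In Lemmas B.1 and B.2 we assume $\mathrm Ee^{\lambda\xi}\le e^{\kappa^2\lambda^2/2}$ for all $\lambda$. Random signs satisfy this with $\kappa=1$. In general $\kappa\ge1$, since $\mathrm E|\xi|=1$.

For $v$ with $v_j=0$, the directional derivative of $f$ at $e_j$ is

$$
D_j(v)=\sum_{i:\,S_{ji}\ne0}\operatorname{sign}(S_{ji})\,v^\top S_i+\sum_{i:\,S_{ji}=0}|v^\top S_i|.
$$

Such derivatives underlie the local analysis of Gribonval and Schnass [2010]. For $w=w_je_j+v$ with $w_j>0$ and $r_j>0$, we have

$$
f(w)\ge w_jr_j+D_j(v),\qquad\|w\circ r\|\le w_jr_j+\frac{\|v\circ r\|^2}{2w_jr_j}. \tag{10}
$$

The first inequality follows from convexity, and the second from $\sqrt{a^2+b^2}\le a+b^2/(2a)$.

The first sum in $D_j(v)$ has mean zero. Lemma A.1, applied to $I=\{i:j\notin T_i\}$, therefore gives

$$
\mathrm ED_j(v)\ge\begin{cases}(1-\rho)N(v)/\sqrt2&\text{for random signs},\\(1-\rho)N(v)&\text{under (K)}.\end{cases} \tag{11}
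$$

We use the contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12]. Let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and increasing, let the $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $B\subset\mathbb R^n$ be bounded. Then

$$
\mathrm E\,\Phi\Big(\frac12\sup_{b\in B}\Big|\sum_i\varepsilon_i\varphi_i(b_i)\Big|\Big)\le\mathrm E\,\Phi\Big(\sup_{b\in B}\Big|\sum_i\varepsilon_ib_i\Big|\Big).
$$

**Lemma B.1.** *Let $\mathcal T$ be a family of subsets of $[k]$, each of size at most $d$. Let $V\subset\mathbb R^k$ satisfy $|v^\top z|\le\max_{T\in\mathcal T}\|z_T\|$ for all $v\in V$ and all $z$. Let $\varphi_i$ be 1-Lipschitz functions vanishing at zero, where $\varphi_i$ may depend on $S_i$. Then, with probability at least $1-\eta$,*

$$
Z:=\sup_{v\in V}\Big|\sum_i\big(\varphi_i(v^\top S_i)-\mathrm E\varphi_i(v^\top S_i)\big)\Big|\le8\kappa\sqrt{\frac{d+\log(|\mathcal T|/\eta)}m}.
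$$

*Proof.* Put $\Gamma=\sum_i\varepsilon_iS_i$, with fresh signs $\varepsilon_i$. Symmetrize with an independent copy of $S$, and then apply contraction conditionally on $S$. This gives

$$
\mathrm E\Phi(Z)\le\mathrm E\Phi\Big(2\sup_{v\in V}\Big|\sum_i\varepsilon_i\varphi_i(v^\top S_i)\Big|\Big)\le\mathrm E\Phi\Big(4\max_{T\in\mathcal T}\|\Gamma_T\|\Big).
$$

The variables $\varepsilon_i\xi_{li}$ are independent copies of $\xi$. So the coordinates of $\Gamma$ are independent, and $\mathrm Ee^{\lambda\Gamma_l}\le e^{\kappa^2\lambda^2/(2m)}$. Integrating this bound over a Gaussian $\lambda$ gives $\mathrm E\exp(m\Gamma_l^2/(4\kappa^2))\le\sqrt2$.

Take $\Phi(x)=\exp(mx^2/(64\kappa^2))$. Then $\mathrm E\Phi(Z)\le|\mathcal T|\,2^{d/2}$, and Markov's inequality finishes the proof. □

Write $\Delta=f-F$ and $L=\log(n/\eta)$.

**Lemma B.2.** *Fix an integer $q\ge1$, and suppose $k\le n$. There is a constant $C_q$, depending only on $q$, with the following property. Put*

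$$
\alpha=C_q\kappa\sqrt{L/m},\qquad\beta=C_q\kappa\sqrt{(s+L)/m}.
$$

*With probability at least $1-\eta$, all of the following hold.*

*(i) $|\Delta(h)|\le\alpha$ for every $h$ with $\|h\|\le1$ and at most $q$ nonzero entries.*

*(ii) $|\Delta(h+v)-\Delta(h)|\le\beta\,(N(v)+1/n)$ for every such $h$ and every $v$ with $\|v\|\le1$.*

*(iii) $|D_j(v)-\mathrm ED_j(v)|\le\beta N(v)$ for every $j$ and every $v$ with $v_j=0$.*

*Proof.* We allow failure probability $\eta/3$ for each part. Note that $L\ge\log n\ge\log2$.

For (i), apply Lemma B.1 with $\varphi_i(x)=|x|$. Take $\mathcal T$ to be all subsets of size $\min(q,k)$, so that $|\mathcal T|\le n^q$.

For (iii), take $V=\{v:N(v)\le1,\ v_j=0\}$ and $\mathcal T=\{T_1,\dots,T_n\}$. Let $\varphi_i(x)=\operatorname{sign}(S_{ji})x$ if $S_{ji}\ne0$, and $\varphi_i(x)=|x|$ otherwise. Then use a union bound over $j$ and positive homogeneity.

For (ii), let $\mathcal N$ consist of the vectors with at most $q$ nonzero entries, all lying in $(qn)^{-1}\mathbb Z\cap[-1,1]$. Then $|\mathcal N|\le(3qn^2)^q$. For each $h'\in\mathcal N$ and each radius $R=2^a/n$ with $a=0,\dots,3n$, apply Lemma B.1 with

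$$
V=\{y:N(y)\le1\},\qquad\mathcal T=\{T_1,\dots,T_n\},\qquad\varphi_i(x)=\frac{|h'^\top S_i+Rx|-|h'^\top S_i|}R.
$$

The logarithm of the number of applications is $O_q(\log n)$. For $C_q$ large enough, a union bound and the choice of the smallest radius $R\ge N(y)$ give

$$
|\Delta(h'+y)-\Delta(h')|\le\frac\beta4\max\{2N(y),1/n\}
$$

for all $h'\in\mathcal N$ and all $y$ with $N(y)\le\sqrt n+1$.

Given $h$, choose $h'\in\mathcal N$ with $N(h-h')\le\|h-h'\|_1\le1/n$. Since $N(v)\le\sqrt k\le\sqrt n$, the last display applies to both $y=h-h'+v$ and $y=h-h'$. Adding the two bounds proves (ii). □

*Proof of Theorem 3.3.* Take $q$ and $c_0$ from Theorem 3.1. By (2) and (6), we have $k\le n$, so we may work on the event of Lemma B.2. Since $\rho\ge0$, condition (6) gives $s/m\le1/C$ and $L/m\le1/(9C^2)$. For $C$ large enough, it follows that $\beta\le\min(c_0,1/50)$.

In the random sign model every $r_j$ equals $1$. We must therefore show that $f(w)>1$ for every off-axis unit vector $w$.

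*Case 1: some $|w_j|\ge1/\sqrt2$.* Replacing $w$ by $-w$ if necessary, write $w=w_je_j+v$ with $w_j>0$ and $v_j=0$. Then $0<\|v\|\le1/\sqrt2$. By (11) and Lemma B.2(iii),

$$
D_j(v)\ge\Big(\frac{\sqrt2}3-\frac1{50}\Big)N(v)\ge0.45\,\|v\|.
$$

On the other hand,

$$
1-w_j=\frac{\|v\|^2}{1+w_j}\le(\sqrt2-1)\|v\|<0.45\,\|v\|.
$$

So (10) gives $f(w)\ge w_j+D_j(v)>1$.

*Case 2: all $|w_j|<1/\sqrt2$.* Write $w=h+v$, where $v$ is the restriction of $w$ to the coordinates with $w_l^2\le1/q$. Then $h$ has at most $q$ nonzero entries. By (4) and Lemma B.2(i)–(ii),

$$
\begin{aligned}
f(w)&\ge1+\frac{1-3\rho}4+(c_0-\beta)N(v)-\alpha-\frac\beta n\\
&\ge1+\Big(\frac{3C}4-C_q\Big)\sqrt{\frac Lm}-\frac1n.
\end{aligned}
$$

Since $1/n\le2\sqrt{L/m}$, this exceeds $1$ for $C$ large enough.

Thus $S$ is sufficiently scattered, and Lemma 2.3 applies. □

*Proof of Theorem 3.4.* Put $\delta=1-\rho$. For $C$ large enough, (2) and (7) give $k\le n$ and $\delta\ge4/n$. Work on the event of Lemma B.2 with $q=1$. We may assume $\alpha\le\beta\le\delta/100$. In particular, $|r_l-1|\le\beta$ for every $l$.

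Let $w=w_je_j+v$ be an off-axis unit vector with $v_j=0$, where $w_j$ is an entry of largest absolute value. We may assume $w_j>0$.

Suppose first that $\|v\|\le\delta/4$. Then (10), (11) and Lemma B.2(iii) give

$$
f(w)-\|w\circ r\|\ge(\delta-\beta)\|v\|-\|v\|^2>0.
$$

Now suppose $\|v\|>\delta/4$, so that $N(v)\ge1/n$. Apply Lemma B.2(ii) with $h=w_je_j$, for which $\Delta(h)=w_j(r_j-1)$. Together with (5), this gives

$$
f(w)\ge1+w_j(r_j-1)+(\delta/4-2\beta)N(v).
$$

We also have $w\circ r=r_jw+v\circ(r-r_j\mathbf 1)$ and $1-w_j\le\|v\|$. Hence

$$
\|w\circ r\|\le r_j+2\beta\|v\|\le1+w_j(r_j-1)+3\beta\|v\|.
$$

Therefore $f(w)-\|w\circ r\|\ge(\delta/4-5\beta)N(v)>0$, and Lemma 2.3 applies. □

**Remark B.3.** If $D_j(v)<0$ for some $v$ with $v_j=0$, the ground truth is not even a local minimizer of (1). Indeed, adding a small positive multiple of $v^\top S$ to row $j$ is a transformation of determinant one, and it lowers that row's ℓ₁ norm.

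Now take $k=2$ and unnormalized Bernoulli–Gaussian coefficients of density $p=1-b/n$, where $b\to\infty$ and $b=o(\sqrt n)$. Given the supports, the first sum in $D_1(\pm e_2)$ is a centered Gaussian, whose variance is $(1-o(1))n$ with probability tending to one. The second sum has mean at most $b$. So one of $D_1(\pm e_2)$ is negative with probability tending to one.

The failure bound stated by Hu and Huang [2023] equals $16e^{-bp}$ here and tends to zero, so it cannot hold in this range. The same example shows that the order $m^{-1/2}$ in (7) cannot be improved.

## C Proof of Theorem 3.5

Rescale so that $\mathrm E\sigma_j=1$ for all $j$, and divide $S$ by $n$. Then $F$ and $\mathrm ED_j$ do not depend on $n$.

The functions $f$ and $D_j$ are convex. By the strong law of large numbers, they converge almost surely to their expectations on a countable dense set. Finite convex functions that converge on a dense set converge uniformly on compact sets [Rockafellar, 1970, Theorem 10.8]. In particular, $r_j\to1$.

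**(a)** Suppose $\sigma$ is non-nested, and let $v_j=0$. By Jensen's inequality,

$$
\mathrm ED_j(v)\ge\max_{l\ne j}|v_l|\,\mathrm E[\sigma_l\mathbf 1_{\{\sigma_j=0\}}]\ge2c\|v\|
$$

for some $c>0$ depending only on the law of $\sigma$. Almost surely, then, $D_j(v)\ge c\|v\|$ for all $j$, all such $v$ and all large $n$.

By (10), there is an open neighborhood $\mathcal U$ of $\{\pm e_1,\dots,\pm e_k\}$ in the unit sphere, independent of $n$, such that

$$
f(w)>\|w\circ r\|\quad\text{for all off-axis }w\in\mathcal U\text{ and all large }n. \tag{12}
$$

The proof of Lemma 2.3, restricted to matrices $W$ near the identity, now gives strict local optimality.

If $\sigma$ is not non-nested, then for some $j\ne l$ we have $\sigma_l=0$ almost surely on $\{\sigma_j=0\}$. Since $\Pr[\xi=0]=0$,

$$
D_j(\pm e_l)=\pm\sum_i\operatorname{sign}(S_{ji})S_{li}.
$$

Condition on row $j$ and on all magnitudes. This is then a sum of independent signs with $t$ nonzero coefficients, where $t\to\infty$ almost surely. It vanishes with probability at most $\binom t{\lfloor t/2\rfloor}2^{-t}$ [Erdős, 1945], which tends to zero. Otherwise one of the two derivatives is negative, and Remark B.3 applies.

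**(b)** The derivation of (9), with sums over samples replaced by expectations, gives

$$
F(w)-1\ge\frac12\sum_lw_l^2\,\mathrm E\big[\mathbf 1_{\{\sigma_l=0\}}\|w\circ\sigma\|\big]\qquad\text{for }\|w\|=1.
$$

Since $\sigma$ is non-nested, the right side is positive for every off-axis $w$. Hence $F-1$ has a positive minimum on the compact complement of $\mathcal U$ in the sphere.

Uniform convergence gives $f(w)>\|w\circ r\|$ on this complement for all large $n$. Together with (12), this shows that $S$ is sufficiently scattered, and Lemma 2.3 applies.

**(c)** Choose a unit vector $a\in\mathbb R^d$ with $\mathrm E|\sum_la_l\xi_l|<1$. We use a standard doubling construction for orthogonal designs [Geramita and Seberry, 1979]:

$$
W_1=[a_1],\qquad W_{t+1}=\begin{bmatrix}W_t&a_{t+1}I\\-a_{t+1}I&W_t^\top\end{bmatrix}.
$$

By induction, $W_tW_t^\top=(a_1^2+\dots+a_t^2)I$. Moreover, every row and column of $W_t$ is a signed permutation of $(a_1,\dots,a_t,0,\dots,0)$. Thus $W=W_d$ is an orthogonal matrix of order $k=2^{d-1}$.

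Let the $\sigma_j$ be independent, equal to $1/p$ with probability $p$ and to zero otherwise. This law is non-nested for $0<p<1$. By continuity, $\mathrm E|\sum_la_l\sigma_l\xi_l|<1$ when $p$ is close enough to $1$.

Almost surely, the ℓ₁ norm of every row of $WS$ converges to this number, while that of every row of $S$ converges to $1$. Since $|\det W|=1$, the normalization of $(A^\natural W^{-1},WS)$ has strictly smaller volume than the normalized ground truth for all large $n$. □
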